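# Egg Dropping Is Optimal for Efficient Learners That May Say "I Don't Know"

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of a finite class $H$ by a learner that may make $k$ mistakes and wants to say "I don't know" as rarely as possible. The egg-dropping algorithm of Sayedi, Zadimoghaddam and Blum [SZB10] guarantees $(k+1)|H|^{1/(k+1)}$ such answers, a bound that ignores how easy $H$ is. We ask whether a learner can do better on easy classes if it is given the whole table of $H$ and time polynomial in the size of that table. For $k=0$, such a learner can be exactly optimal on every class. For every fixed $k\ge1$ we show that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the exponent $1/(k+1)$ cannot be improved, even on classes that are learnable with one mistake and $|H|^\epsilon$ don't-know answers. Under a subexponential hardness assumption, $|H|^\epsilon$ becomes $\mathrm{polylog}\,|H|$ and $k$ may grow. We also give, for fixed $k$, a polynomial-time learner whose number of don't-know answers is at most exponential in the optimum. This exponential loss is necessary if planted cliques are hard to detect.

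## 1 Introduction

In the model of [SZB10], an online learner may answer "I don't know" ($\perp$) and may also make up to $k$ mistakes. The model lies between the KWIK framework [LLW08], which forbids mistakes, and the mistake-bound model [Lit88], which forbids $\perp$. The general algorithm of [SZB10] follows the egg-dropping puzzle. It counts the votes of the surviving functions and sides with the majority when the minority is small. It runs in time polynomial in the table of $H$ and answers $\perp$ at most $(k+1)|H|^{1/(k+1)}$ times.

This exponent is the best possible in terms of $|H|$ alone, but a particular class may need far fewer $\perp$s. Write $I_k(H)$ for the number it needs. At both ends of the trade-off, a learner that can read the table can also play optimally at a moderate cost. With no mistakes, the enumeration algorithm of [LLW08] is optimal for every class and takes polynomial time. With no $\perp$s, Littlestone's optimal algorithm takes quasi-polynomial time. Our question is what happens in between: *can an efficient learner get close to $I_k(H)$, or at least beat egg dropping when $I_k(H)$ is small?*

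We show that it cannot, unless $I_k(H)$ is tiny. Fix $k\ge1$ and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Every efficient learner with $k$ mistakes needs $|H|^{(1-\epsilon)/(k+1)}$ answers of $\perp$ on some class with $I_1(H)\le|H|^\epsilon$ (Theorem 9). Here the efficient learner has $k$ mistakes while its competitor has only one. Under a subexponential assumption, the same holds with $I_1(H)\le\mathrm{polylog}\,|H|$, against quasi-polynomial time, and for $k$ up to order $\log|H|/\log\log|H|$ (Theorem 10).

In the other direction, for fixed $k$ we give a polynomial-time learner with $k$ mistakes and at most
$$(k+1)\min\left\{2^{(k+1)I_k(H)},\ |H|^{1/(k+1)}\right\}$$
answers of $\perp$ (Theorem 2). So egg dropping can be beaten when $I_k(H)$ is a small multiple of $\log|H|$. The exponential in the first term is necessary under the planted clique conjecture (Theorem 12).

The closest earlier work is that of Zhang and Chaudhuri [ZC16]. They characterize the optimal trade-off of each class by an extended Littlestone dimension, and their optimal learner evaluates this dimension in each round. Our results say how much is lost when the learner must be efficient. Demaine and Zadimoghaddam [DZ13] study efficient trade-offs for the class of disjunctions.

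For classes given as tables, Frances and Litman [FL98] show that exactly optimal mistake-bound learning is hard, and [MR17, Man23] show that the Littlestone dimension is hard to approximate. The gaps there are necessarily at most $\log|H|$. Manurangsi [Man26] studies the complexity of the related threshold dimension and ladder indices. Lower bounds for succinctly described classes, such as [Blu94], do not apply to a learner that has time to read the table.

As [MR17, Man23] point out, hardness of approximating a dimension does not rule out a good learner. Our model illustrates this. We show that $I_0(H)$ is NP-hard to approximate within $|H|^{1-\epsilon}$ (Theorem 11), although enumeration attains it. Our main proofs therefore attack the learner directly.

The rest of this section gives the model and one basic tool. Section 2 presents the algorithm, and Section 3 the lower bounds.

### 1.1 Model

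A class $H$ of functions from a finite set $X$ to $\{+,-\}$ is given as a table, with a row for each example and a column for each function. An adversary picks a target in $H$ and presents examples one at a time. The learner answers $+$, $-$ or $\perp$, and then sees the label. We let $I_k(H)$ be the least $m$ for which some deterministic learner, with unlimited time, always makes at most $k$ mistakes and answers $\perp$ at most $m$ times. Logarithms are to base 2.

We allow repeated columns, and $|H|$ is the number of columns. This is only a convenience. Adding $\lceil\log|H|\rceil$ examples that spell out the column number makes the columns distinct, and raises $I_k$ by at most that amount.

A learner is *efficient* if it computes each answer from the table, $k$, the history and the current example in polynomial time. Our lower bounds allow randomized, non-uniform learners, that is, polynomial-size circuits with random bits. In particular, the learner may know the promised bound on $I_1(H)$.

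A learner *$(k,I)$-fails* on $H$ if there is a fixed sequence, labeled by a function of $H$, on which it makes more than $k$ mistakes or answers $\perp$ more than $I$ times, with probability at least $0.99$.

### 1.2 Easy Classes and Chains

The following example shows what counting votes can miss.

**Example 1** *Let $H=\{h_{c,b}:c,b\in[N]\}$, and fix a special block $c^\ast$. Example $x_c$ is positive exactly on block $c$. Example $z_b$ is positive only for $h_{c^\ast,b}$. Another $\lceil\log N\rceil$ examples reveal the bits of $b$. Then $I_1(H)\le\lceil\log N\rceil+1$: when the label is not yet determined, answer $\perp$ on $x_{c^\ast}$ and on the bits, and answer $-$ on everything else.*

*A learner that spends its one mistake on $x_{c^\ast}$ is left with the singletons $z_b$, which cost $N-1$ answers of $\perp$. Yet $x_{c^\ast}$ gets exactly the same vote as every other $x_c$.*

Here the special block can be read off the table. We will hide it, and repeat the construction on $k+1$ levels. To prove that the resulting classes are easy, we use the algorithm of [LLW08].

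**Algorithm 1** *Enumeration*

*Keep a pool of functions, initially $H$. If the pool is unanimous on the example, predict its label. Otherwise answer $\perp$, and update the pool by deleting the functions that contradict the revealed label.*

A *chain of sign $y$* in $H$ is a sequence of pairs $(x_1,h_1),\dots,(x_L,h_L)$ such that
$$h_i(x_i)\ne y\ \text{ for all } i,\qquad h_j(x_i)=y\ \text{ for all } i<j .$$
The examples in a chain are distinct, and so are the functions. Every subsequence of a chain is a chain. Let $\lambda(H)$ be the greatest length of a chain of either sign.

Pair each update of Algorithm 1 with a function that it deletes. The updates with label $y$ then form a chain of sign $y$. So there are at most $2\lambda(H)$ updates, whatever labels are supplied, and $I_0(H)\le2\lambda(H)$.

## 2 An Efficient Learner for Very Easy Classes

In this section $k$ is a constant. We first describe a greedy test with an integer parameter $m\ge0$. It is a finite version of the decomposition by rank and degree in model theory (see [Bha21]).

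**Algorithm 2** *Testing Whether $V\subseteq H$ Is $j$-Hard*

*The set $V$ is $(-1)$-hard if it is nonempty. For $j\ge0$, start with $V$ as a single cell of depth $0$. While some example splits some cell of depth at most $m$ into two $(j-1)$-hard parts, replace that cell by the two parts, each one level deeper. Break ties in a fixed order. Call $V$ $j$-hard if a cell of depth $m+1$ appears.*

Hard sets are nonempty, so at most $2|H|$ cells are created. The test makes $O(|H||X|)$ recursive calls, and thus takes polynomial time for $j\le k$. Below, a *predictor* is a learner that never answers $\perp$.

**Lemma 1** *(a) If $V$ is $j$-hard, then every deterministic learner makes more than $j$ mistakes or answers $\perp$ more than $m$ times on some sequence labeled by a function of $V$.*

*(b) If $V$ is not $j$-hard, there are $2^{(j+1)m}$ polynomial-time predictors such that, on each sequence labeled by a function of $V$, one of them makes at most $j$ mistakes.*

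**Proof:** We use induction on $j$. For $j=-1$, part (a) holds with the empty sequence, and part (b) is vacuous, with a predictor that always says $+$.

For (a), present the $m+1$ examples that lead to a cell of depth $m+1$. While the learner answers $\perp$, give the labels that lead to this cell. If it never predicts, we are done. If it predicts, give the opposite label. The consistent functions of $V$ now form a $(j-1)$-hard set, and induction applies.

For (b), the test ends with at most $2^m$ cells, and no example splits any of them into two $(j-1)$-hard parts. A predictor is named by $(j+1)m$ bits, of which the first $m$ select a cell $C$. On example $x$, it finds a label $y$ for which $C_y=\{h\in C:h(x)=y\}$ is not $(j-1)$-hard, and predicts the opposite label. After its first mistake it becomes the predictor for $C_y$ named by the remaining $jm$ bits.

Select the cell that contains the target. After the first mistake the target lies in $C_y$, so some choice of the remaining bits gives at most $j-1$ further mistakes. $\square$

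We now run the predictors together, in the manner of the union algorithm of [LLW08].

**Algorithm 3** *Learning with at Most $k$ Mistakes*

*Find the least $m$ for which $H$ is not $k$-hard. If $2^{(k+1)m}>|H|^{1/(k+1)}$, run the egg-dropping algorithm. Otherwise run all the predictors of Lemma 1(b) for $H$, dropping each one when it makes mistake number $k+1$. Predict when the remaining predictors agree, and answer $\perp$ when they do not.*

**Theorem 2** *For fixed $k$, Algorithm 3 runs in polynomial time, makes at most $k$ mistakes, and answers $\perp$ at most $(k+1)\min\{2^{(k+1)I_k(H)},|H|^{1/(k+1)}\}$ times.*

**Proof:** Lemma 1(a) gives $m\le I_k(H)<|H|$. In the first case the claim follows from the bound of [SZB10]. In the second case there are at most $|H|$ predictors. One of them makes at most $k$ mistakes and is never dropped, and every mistake of ours is also a mistake of that predictor. Each $\perp$ coincides with a mistake of some remaining predictor, so there are at most $(k+1)2^{(k+1)m}$ of them. $\square$

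## 3 Lower Bounds for Efficient Learners

We build a tree of blocks in which one root-to-leaf path hides a large set of singletons at every level. A learner that knows the path needs only one mistake, at the point where the target leaves the path. A learner that cannot find the path loses a mistake at every level.

### 3.1 Classes with One Exception

Suppose that every function of $H$ differs on at most one example from some function of another class $F$.

**Algorithm 4** *Learning with One Exception*

*Keep two pools, both initially $F$. Answer repeated examples from memory. If some pool is not unanimous on a new example, answer $\perp$ and update only the first such pool. If the pools are unanimous for opposite labels, answer $\perp$ and permanently discard the pool that turns out to be wrong. Otherwise predict the common label.*

**Proposition 3** *In this situation, $I_1(H)\le4\lambda(F)+1$.*

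**Proof:** Let $f\in F$ agree with the target except possibly at $x^\ast$. Only an update on $x^\ast$ can delete $f$, and at most one pool receives that update. If the pools are unanimous for opposite labels, then $f$ has left one of them, so $x^\ast$ appeared earlier. The pool containing $f$ is therefore right on the current example and is kept.

Thus some pool always contains $f$. Every prediction on a new example $x$ equals $f(x)$, so the only possible mistake is at $x^\ast$. Each pool is updated at most $2\lambda(F)$ times, and at most one pool is discarded. $\square$

### 3.2 A Tree with a Hidden Path

Fix $N\ge2$ and $k\ge0$, and let $M=N^{k+1}$. The nodes of our tree are the strings over $[N]$ of length at most $k+1$. The functions are indexed by the $M$ leaves. The examples are the nodes other than the root, so $|X|\le2M$.

Fix a *mask* $E$, which is an $|X|\times M$ sign matrix with no constant $R\times R$ submatrix. Unless stated otherwise, $R=2\lceil\log M\rceil+2$. A random matrix has this property with positive probability, since $(2M^2)^R\,2^{1-R^2}<1$.

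Each internal node $u$ carries an $N\times N$ sign matrix $A_u$ with $-$ on its diagonal. For such a matrix $A$, let $A^+$ be $A$ with its diagonal changed to $+$. We regard both as tables of classes. The class $H$ is defined as follows. For a leaf $h$ and an example $ua$, where $a\in[N]$,
$$h(ua)=\begin{cases}A_u^+(a,b)&\text{if $ub$ is a prefix of $h$, with $b\in[N]$},\\ E(ua,h)&\text{if $u$ is not a prefix of $h$.}\end{cases}$$
Entries of the second kind are called *masked*.

We use two kinds of matrices.

- $A$ is a *$p$-decoy* if $\lambda(A^+)\le p$.
- $A$ is a *$(p,D)$-trap* if $\lambda(A)\le p$ and there is a set $J\subseteq[N]$ of size $D$ such that $A$ is $-$ on all of $J\times J$.

For each trap we fix one such set $J(A)$. On this set, $A^+$ is the class of singletons.

**Lemma 4** *Let $q=(k+1)(p+6R)$.*

*(a) If every internal node carries a $p$-decoy, then $I_0(H)\le2q$.*

*(b) If the internal nodes of one root-to-leaf path carry $(p,D)$-traps and all others carry $p$-decoys, then $I_1(H)\le4q+1$.*

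**Proof:** Let $U$ be empty in case (a), and the set of internal nodes of the path in case (b). Form $F$ from $H$ by changing $h(ua)$ to $-$ whenever $ua$ is a prefix of $h$, $u\in U$ and $ua\notin U$. In case (a) we have $F=H$. In case (b), one unmasked entry changes in each column. By Section 1.2 and Proposition 3, it suffices to prove $\lambda(F)\le q$.

Take a chain in $F$ and an internal node $u$, and consider the pairs whose example is a child of $u$. Fewer than $2R$ of them have a leaf that is not below $u$. Otherwise the first $R$ examples and the last $R$ leaves among those pairs would give a constant submatrix of $E$.

The other pairs have the form $(ua_i,h_i)$, where $h_i$ has a prefix $ub_i$. If $u\notin U$, the pairs $(a_i,b_i)$ form a chain in $A_u^+$. If $u\in U$, they form a chain in $A_u$ once we remove the at most one pair with $ua_i\in U$. Hence every node is the parent of at most $p+2R$ examples of the chain.

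Now fix a depth $j\in\{0,\dots,k\}$. Suppose that at least $p+6R$ pairs have an example whose parent is at depth $j$. Set aside the last $2R$ of these pairs, and group the examples of the others by parent. Add whole groups to a set $B$ until $|B|\ge R$. Then $|B|<p+3R$, so the remaining examples form a set $B'$ with $|B'|\ge R$, and $B$ and $B'$ have no parent in common.

A leaf lies below only one node of depth $j$. So each of the last $2R$ leaves is masked on all of $B$ or on all of $B'$. Some $R$ of them are masked on the same set, which gives a constant $R\times R$ submatrix of $E$. This is a contradiction. Summing over $j$ gives $\lambda(F)\le q$. $\square$

We next show that a learner that cannot tell traps from decoys does badly. Fix a learner. Let $s$ be a circuit size that suffices to write the table from the matrices $A_u$, run the learner for $(k+1)N$ rounds, and test its answers and budgets. For an efficient learner, $s=M^{O(1)}$.

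Two distributions are *$(s,\beta)$-indistinguishable* if the acceptance probabilities of every circuit of size $s$ on them differ by at most $\beta$. From now on, $\beta=1/(200(k+1)^2)$.

**Lemma 5** *Suppose that a distribution $\mu$ on $(p,D)$-traps and a distribution $\nu$ on $p$-decoys are $(s,\beta)$-indistinguishable, and that $D\ge200(k+1)(I+k+1)$. Then the learner $(k,I)$-fails on some class of the form in Lemma 4(b).*

**Proof:** For $r=1,\dots,k+1$, we define Experiment $r$. Let $u_0$ be the root. For $j=0,\dots,r-1$, draw $A_{u_j}$ from $\mu$, draw $c_j$ uniformly from $J(A_{u_j})$, and put $u_{j+1}=u_jc_j$. Every other internal node gets an independent matrix from $\nu$.

The examples come in phases $j=0,\dots,r-1$. Phase $j$ presents $u_ja$ for $a\in J(A_{u_j})$ in increasing order, and stops after $a=c_j$. The last label of the phase is $+$, and the others are $-$. Every leaf with prefix $u_r$ is consistent with these labels.

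Let $W_j$ be the event that, when $u_{j+1}$ is presented, the learner has so far made at most $k$ mistakes and answered $\perp$ at most $I$ times, and it now answers something other than $-$. In Experiment $k+1$, a learner that answers $-$ on all of $u_1,\dots,u_{k+1}$ makes $k+1$ mistakes. So if the learner stays within both budgets, some $W_j$ occurs.

First consider $W_j$ in Experiment $j+1$. Condition on all the matrices, on $c_0,\dots,c_{j-1}$, and on the learner's random bits. All matrices below $u_j$ were drawn from $\nu$, so $c_j$ is still uniform in $J(A_{u_j})$.

Imagine running phase $j$ through the whole list, with every label $-$. Up to and including the answer at $c_j$, this run agrees with the real one. In it, each answer other than $-$ is a mistake or a $\perp$. So at most $I+k+1$ such answers are given while the learner is still within its budgets. Therefore
$$\Pr_{j+1}[W_j]\le\frac{I+k+1}{D}.$$

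Next let $j+1\le r\le k$. As far as the table and phases $0,\dots,j$ are concerned, Experiments $r$ and $r+1$ differ only in whether $A_{u_r}$ is drawn from $\nu$ or from $\mu$. Condition on $c_0,\dots,c_{r-1}$, on all the other matrices, and on the random bits. The examples and labels of these phases are then fixed, and a circuit of size $s$ decides $W_j$ from $A_{u_r}$. Hence $\Pr_{r+1}[W_j]\le\Pr_r[W_j]+\beta$.

It follows that in Experiment $k+1$ the learner stays within its budgets with probability at most
$$(k+1)\left(\frac{I+k+1}{D}+k\beta\right)\le\frac1{100}.$$
Some fixed choice of the matrices and of $c_0,\dots,c_k$ satisfies the same bound over the learner's random bits. That choice has the form in Lemma 4(b). $\square$

### 3.3 Traps and Decoys from Independent Sets

We will use the following observation several times.

$(\ast)$ *A chain $(a_i,b_i)$ of length $3R$ and sign $y$ in an $N\times N$ matrix yields $R$ rows among the $a_i$ and $R$ columns among the $b_i$, with disjoint index sets, on which every entry is $y$.*

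Indeed, take the last $R$ columns, and take $R$ of the first $2R$ rows whose indices are not among those columns.

Fix an $N\times N$ submatrix $E'$ of the mask, and sets $S_1,\dots,S_N\subseteq[n]$. Given a graph $G$ on $[n]$, say that $a\ne b$ *conflict* if $G$ has an edge between $S_a$ and $S_b$. Define
$$A_G(a,b)=\begin{cases}E'(a,b)&\text{if $a$ and $b$ conflict},\\-&\text{otherwise.}\end{cases}$$
Let $w(G)$ be the maximum of $|\{a:S_a\subseteq T\}|$ over the independent sets $T$ of $G$.

Chains of sign $-$ are the semi-induced matchings of Chalermsook, Laekhanukit and Nanongkai [CLN13], who bound them in graph products by treating diagonal and off-diagonal pairs separately. We follow that idea. The mask lets us control both signs at once.

**Lemma 6** *We have $\lambda(A_G)\le3Rn$ and $\lambda(A_G^+)\le5Rn+w(G)$. Moreover, $A_G$ is $-$ on $J\times J$ for some set $J$ of size $w(G)$.*

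**Proof:** Sets contained in one independent set do not conflict, which proves the last claim. Now take a chain $(a_i,b_i)$ in either matrix. Every off-diagonal $+$ is an entry of $E'$, so by $(\ast)$ a chain of sign $+$ is shorter than $3R$.

Suppose the sign is $-$, so that each entry $(a_i,b_i)$ is $+$. If $a_i\ne b_i$, they conflict, and we choose a vertex $v_i\in S_{a_i}$ with a neighbor in $S_{b_i}$. If $v_i=v_j$ and $a_i\ne b_j$, then $a_i$ and $b_j$ conflict too. By $(\ast)$, each vertex is chosen fewer than $3R$ times. So there are at most $3Rn$ off-diagonal pairs.

Diagonal pairs $(a_i,a_i)$ can occur only in $A_G^+$. Consider the subchain they form, and call a vertex *popular* if it occurs in at least $2R$ of its sets $S_{a_i}$. Suppose two popular vertices $v,v'$ are adjacent, and that the $R$-th occurrence of $v$ is no later than that of $v'$. The first $R$ occurrences of $v$ then strictly precede the last $R$ occurrences of $v'$. They give an $R\times R$ submatrix of conflicting entries, all equal to $-$, which is impossible in $E'$.

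So the popular vertices form an independent set, and at most $w(G)$ diagonal pairs have only popular vertices in their set. At most $2Rn$ have an unpopular vertex in their set. $\square$

We choose the sets $S_a$ by the randomized graph product of Berman and Schnitger [BS92]. Fix $\epsilon\in(0,1)$ and let $\eta=\epsilon/12$. Write $\alpha(G)$ for the independence number. Let $Y_n$ be the set of graphs on $[n]$ with $\alpha(G)\ge n^{1-\eta}$, and $Z_n$ the set with $\alpha(G)\le\sqrt n$.

**Lemma 7** *For large $n$ and every $N\ge n^2$, there are sets $S_1,\dots,S_N$ such that $w(G)\le n$ for all $G\in Z_n$ and $w(G)\ge N^{1-\epsilon/4}/2$ for all $G\in Y_n$.*

**Proof:** Let each $S_a$ consist of $t=\lceil2\log N/\log n\rceil$ independent uniform samples from $[n]$. Fix $T\subseteq[n]$.

If $|T|\le\sqrt n$, then $S_a\subseteq T$ with probability at most $1/N$. So $T$ contains $n$ of the sets with probability at most $\binom Nn N^{-n}\le1/n!$.

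If $|T|\ge n^{1-\eta}$, the expected number of sets inside $T$ is at least $Nn^{-\eta t}\ge N^{1-3\eta}\ge n^{3/2}$. By the Chernoff bound, the number is below half its mean with probability at most $e^{-n^{3/2}/8}$.

A union bound over the $2^n$ sets $T$ finishes the proof. $\square$

Lemma 5 needs indistinguishable distributions, while our assumptions concern the worst case. We bridge this with the minimax argument from Nisan's proof of the hard-core lemma [Imp95].

**Lemma 8** *Let $n$ be large, $N\ge n^2$ and $N^{3\epsilon/4}\ge800(k+1)^2$. Then at least one of the following holds.*

*(i) A circuit of size $(sM)^{O(1)}$ accepts all of $Y_n$ and rejects all of $Z_n$.*

*(ii) The learner $(k,M^{(1-\epsilon)/(k+1)})$-fails on a class with $|H|=M$, $|X|\le2M$ and $I_1(H)=O(n\log^2M)$.*

**Proof:** Fix the sets of Lemma 7. Consider the finite zero-sum game in which one player picks $(G,G')\in Y_n\times Z_n$, the other picks a circuit $Q$ of size at most $s$ or the negation of one, and the second player receives $Q(A_G)-Q(A_{G'})$.

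Suppose the value exceeds $\beta$. Then there are a distribution on circuits and a threshold $\theta$ such that $\mathbb E\,Q(A_G)$ is at least $\theta+\beta/2$ on $Y_n$ and at most $\theta-\beta/2$ on $Z_n$. Sample $O(n^2/\beta^2)$ circuits from this distribution. By Hoeffding's inequality and a union bound over fewer than $2^{n^2}$ graphs, some sample estimates all these expectations within $\beta/4$. Computing $A_G$ from $G$ takes $O(N^2n^2)$ gates. Comparing the sample average with $\theta$ gives (i).

Otherwise, the minimax theorem gives a distribution on pairs that holds every circuit to payoff at most $\beta$. Let $\mu$ and $\nu$ be the resulting distributions of $A_G$ and $A_{G'}$. They are $(s,\beta)$-indistinguishable. By Lemmas 6 and 7, they are supported on $(p,D)$-traps and $p$-decoys respectively, where $p=6Rn$ and $D=\lceil N^{1-\epsilon/4}/2\rceil$.

For $I=N^{1-\epsilon}=M^{(1-\epsilon)/(k+1)}$ we have
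$$200(k+1)(I+k+1)\le400(k+1)^2I\le D .$$
Lemmas 5 and 4(b) now give (ii), since $k+1$ and $R$ are both $O(\log M)$. $\square$

We use the theorem of Håstad [Hås99], as derandomized by Zuckerman [Zuc07]: *for every $\eta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha(G)\ge n^{1-\eta}$ from those with $\alpha(G)\le n^\eta$.* In particular, separating $Y_n$ from $Z_n$ is NP-hard. This gives our main result.

**Theorem 9** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix $k\ge1$ and $\epsilon\in(0,1)$. Every efficient learner $(k,|H|^{(1-\epsilon)/(k+1)})$-fails on arbitrarily large classes $H$ with $|X|\le2|H|$ and $I_1(H)\le|H|^\epsilon$.*

**Proof:** Take $N=n^{\lceil2/\epsilon\rceil}$. The conditions of Lemma 8 hold for large $n$, and $s$ and $M$ are polynomial in $n$. If (i) held for all large $n$, we would have $\mathrm{NP}\subseteq\mathrm{P/poly}$. So (ii) holds for infinitely many $n$. Finally, $n\log^2M=o(M^\epsilon)$. $\square$

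The assumption is also necessary. A lower bound on the extended Littlestone dimension of [ZC16] is certified by a tree with at most $|H|$ leaves, which can be checked in polynomial time. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, their learner therefore has polynomial-size circuits. It minimizes the total of mistakes and $\perp$s subject to $k$ mistakes, so it answers $\perp$ at most $I_k(H)+k$ times on every class.

A stronger assumption lets us take $M$ much larger than $n$.

**Theorem 10** *Assume that, for some $\delta>0$, 3SAT on inputs of length $L$ does not have circuits of size $O(2^{L^\delta})$. For all $\epsilon\in(0,1)$ and $c\ge1$ there is a constant $C$ with the following property. Take any learner whose circuits have size $2^{O((\log z)^c)}$ on inputs of length $z$. For infinitely many $\ell$, and every $k$ with*
$$2\le k+1\le\frac{\epsilon\ell}{C\log\ell},$$
*the learner $(k,|H|^{(1-\epsilon)/(k+1)})$-fails on a class with $2^{\ell/2}\le|H|\le2^\ell$, $|X|\le 2|H|$ and $I_1(H)\le\ell^C$.*

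**Proof:** The reduction from 3SAT has polynomial size. So for some $\gamma>0$ and infinitely many $n$, no circuit of size $2^{n^\gamma}$ separates $Y_n$ from $Z_n$. For such a large $n$, put
$$\ell=\lceil n^{\gamma/(2c)}\rceil,\qquad C=4c/\gamma+3,\qquad N=\lfloor2^{\ell/(k+1)}\rfloor .$$
We have $2^{\ell/(k+1)}\ge\ell^{C/\epsilon}\ge n^2$. Hence $N\ge n^2$, $2^{\ell/2}\le M\le2^\ell$, and $N^{3\epsilon/4}\ge\ell^{3C/4}/2\ge800(k+1)^2$.

The circuit in Lemma 8(i) would have size $2^{O(\ell^c)}<2^{n^\gamma}$. So (ii) holds, and $I_1(H)=O(n\ell^2)\le\ell^C$. $\square$

In particular, a learner that keeps its $\perp$s polylogarithmic needs $\Omega(\log|H|/\log\log|H|)$ mistakes on classes where one mistake would do. Egg dropping achieves this order on every class.

The same construction settles how well the number $I_k(H)$ can be approximated. For a deterministic reduction we use a theorem of Cohen [Coh16]: *a $z\times z$ sign matrix with no constant $R\times R$ submatrix, where $R=2^{(\log\log z)^{O(1)}}$, can be constructed in time polynomial in $z$.*

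**Theorem 11** *For fixed $k\ge0$ and sufficiently small $\epsilon>0$, it is NP-hard to distinguish tables with $I_0(H)\le|H|^\epsilon$ from tables with $I_k(H)\ge|H|^{(1-\epsilon)/(k+1)}$.*

**Proof:** Use Cohen's matrix for the mask, so that $R=M^{o(1)}$. Let $t=\lceil2/\epsilon\rceil$, and let the $S_a$ be the sets of entries of all $N=n^t$ tuples in $[n]^t$. Then $w(G)=\alpha(G)^t$. Put $A_G$ at every internal node.

If $\alpha(G)\le n^{\epsilon/2}$, Lemmas 6 and 4(a) give $I_0(H)\le M^{\epsilon/2+o(1)}$.

If $\alpha(G)\ge n^{1-\epsilon/2}$, the set $J$ of Lemma 6 has size $D\ge N^{1-\epsilon/2}$. Starting at the root, present $D-1$ of the children indexed by $J$. Label them $-$ until the learner answers $-$. Then label that child $+$, descend to it, and repeat. Either the learner makes $k+1$ mistakes, or at some node all $D-1$ answers are mistakes or $\perp$s. In the latter case, any leaf extending the remaining child in $J$ is consistent. So $I_k(H)\ge D-1-k\ge N^{1-\epsilon}$ for large $n$. $\square$

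For $k=0$, this says that the combinatorial eluder dimension [LKFS22], which equals $I_0(H)$, is NP-hard to approximate within $|H|^{1-\epsilon}$ for every $\epsilon>0$.

### 3.4 Traps and Decoys from Planted Cliques

It remains to show that the exponential in Theorem 2 is needed. We use the planted clique conjecture in the following form: for some $\delta\in(0,1/2)$, polynomial-size circuits have advantage $o(1)$ in distinguishing $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $\lceil N^\delta\rceil$ random vertices.

**Theorem 12** *Assume this conjecture and fix $k\ge1$. Every efficient learner $(k,|H|^{\delta/(2k+2)})$-fails on arbitrarily large classes with $I_1(H)=O(\log|H|)$. In particular, no efficient learner with $k$ mistakes guarantees $2^{o(I_k(H))}$ answers of $\perp$.*

**Proof:** Complement the graphs, so that the planted set $J$ is independent. In the unplanted case let $J=\emptyset$. Let $A$ be the adjacency matrix, with $+$ for edges.

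Two disjoint sets of size $R$, at least one of which avoids $J$, span a constant submatrix with probability $2^{1-R^2}$. Such a pair exists with probability at most $N^{2R}2^{1-R^2}=o(1)$. Condition both distributions on there being none. For large $N$ they remain $(s,\beta)$-indistinguishable.

In the unplanted case, $(\ast)$ gives $\lambda(A^+)<3R$. In the planted case, take a chain $(a_i,b_i)$ in $A$. By $(\ast)$, fewer than $3R$ pairs have $a_i\notin J$, and fewer than $3R$ have $b_i\notin J$. At most one pair lies in $J\times J$, because $A$ is constant there. So $\lambda(A)\le6R$.

Apply Lemmas 5 and 4(b) with $p=6R$, $D=\lceil N^\delta\rceil$ and $I=N^{\delta/2}$. The resulting class has $I_k(H)\le I_1(H)\le48(k+1)R+1=O(\log|H|)$. $\square$

## 4 Conclusion

We asked whether a learner that can read the whole class can exploit the fact that the class is easy. Without mistakes it can do so perfectly. With a fixed positive number of mistakes, an efficient learner can guarantee the smaller of the egg-dropping bound and an exponential in the optimum. Under standard assumptions, the exponent of the first bound is optimal and the second cannot be made subexponential.

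Two gaps remain. When $I_1(H)=O(\log|H|)$, our lower bound is a power of $|H|$ but does not reach the exponent $1/(k+1)$. Also, Theorem 9 uses a non-uniform assumption, and we do not know whether $\mathrm{P}\ne\mathrm{NP}$ suffices against uniform deterministic learners.
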